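# STRONG CONSISTENCY OF A SEQUENTIAL DENSITY ESTIMATOR WITHOUT MARTINGALES OR MAXIMAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $X_1,X_2,\dots$ be independent random vectors in $R^p$ with a common density $f$. Given a kernel $K$, bandwidths $h_n$ and gains $a_n$, consider the sequential estimator

$$f_n(x)=(1-a_n)f_{n-1}(x)+\frac{a_n}{h_n^p}K\Big(\frac{x-X_n}{h_n}\Big).$$

The choice $a_n=1/n$ gives the estimator $\hat f_n$ of Wolverton and Wagner [17] and Yamato [18], whose strong consistency was studied by Davies [3] and Devroye [4]. Isogai [7] took $a_n=a/n$ with $\frac12<a\le1$. His main theorem ([7], Theorem 3.1) states that, under the kernel conditions (K1)–(K3) below, if $h_n\to0$ and $\sum(n^2h_n^p)^{-1}<\infty$, then $f_n(x)\to f(x)$ almost surely and in mean square at each continuity point of $f$.

The difficulty lies in the almost sure convergence. Isogai obtains it from a convergence theorem of supermartingale type due to Watanabe [16]. The shortest alternative known to us writes $f_n(x)$ as a weighted mean and applies Kolmogorov's strong law, which rests on the maximal inequality, the convergence theorem for random series and Kronecker's lemma (see Loève [9]). The maximal inequality can be avoided by separating positive and negative parts and interpolating between the terms of geometric subsequences, as in Etemadi [5] and Csörgő, Tandori and Totik [2]. It can also be avoided by a Tauberian theorem, as in Walk [15].

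In this paper we shall prove Isogai's theorem with none of these tools. Put $W_n=f_n(x)-Ef_n(x)$. The recursion for the variance shows that $\sum a_nEW_{n-1}^2<\infty$. Since the derivative of a cube is a square, this is the series that controls the increments of $|W_n|^3$. Consequently $|W_n|^3$ satisfies, along almost every path, the same kind of inequality as the variance. One short lemma on real sequences then handles the bias, the variance and the paths. The only limit theorem of integration or probability needed for this is monotone convergence.

The use of a cube comes from a known proof of a variant of Barbălat's lemma: if $w$ is square integrable and $w'$ is bounded, then $(w^3)'$ is integrable, so $w(t)\to0$ (see Tao [14], and Farkas and Wegner [6]). Passing from a summable series of second moments to almost sure convergence is also familiar. It occurs in Walk [15], the closest work in spirit, and, with the help of martingales, in Li and Milzarek [8]. Our contribution is to make this passage by the single pathwise inequality (3.1.4), which we have not seen used for the purpose.

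Section 2 contains the assumptions and two lemmas. The main theorem is proved at the beginning of section 3. For completeness, the rest of section 3 recovers Isogai's results on the variance, the mean square error and asymptotic normality, and section 4 recovers his optimal choice of $a$. These later parts need the further hypotheses stated there and use standard methods. For results of the same kind with regularly varying bandwidths and smooth densities, see Mokkadem, Pelletier and Slaoui [10].

## 2. Preliminaries and auxiliary results.

Throughout the paper $K$ is a real Borel function on $R^p$, not necessarily non-negative, such that

$$\text{(K1)}\quad \int|K(y)|\,dy<\infty,\qquad \int K(y)\,dy=1,$$

$$\text{(K2)}\quad \sup_y|K(y)|<\infty,$$

$$\text{(K3)}\quad \|y\|^p|K(y)|\to0\quad\text{as }\|y\|\to\infty.$$

We also assume throughout that

$$\text{(H)}\quad h_n>0,\quad h_n\to0,$$

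$$\text{(G)}\quad 0<a_n\le1,\quad \sum a_n=\infty.$$

The initial value $f_0(x)$ is any real constant; in [7] it is $K(x)$. A continuity point $x$ of $f$ is fixed, and $C$ denotes constants independent of $n$. Put

$$Y_n=h_n^{-p}K\Big(\frac{x-X_n}{h_n}\Big),\qquad Z_n=Y_n-EY_n,\qquad \delta_n=EY_n-f(x).$$

The error $f_n(x)-f(x)$ is the sum of $b_n=Ef_n(x)-f(x)$ and $W_n=f_n(x)-Ef_n(x)$. We have $W_0=0$ and

$$(2.0.1)\qquad b_n=(1-a_n)b_{n-1}+a_n\delta_n,\qquad W_n=(1-a_n)W_{n-1}+a_nZ_n.$$

Both lemmas below are classical, and we prove them in full. The first is a deterministic case of the lemma of Robbins and Siegmund [13].

**LEMMA 2.1.** *Let $y_n,r_n\ge0$ be numbers such that $\sum r_n<\infty$ and*

$$y_n\le(1-a_n)y_{n-1}+r_n\quad\text{for all large }n.$$

*Then $\sum a_ny_{n-1}<\infty$ and $y_n\to0$.*

PROOF. The non-negative numbers $w_n=y_n+\sum_{k>n}r_k$ satisfy $0\le a_ny_{n-1}\le w_{n-1}-w_n$ for large $n$. Hence $\sum a_ny_{n-1}<\infty$, and $w_n$ converges. Then $y_n$ converges too, and its limit is $0$ because $\sum a_n=\infty$. ∎

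The second is Bochner's lemma (see Parzen [12] and Cacoullos [1]).

**LEMMA 2.2.** *If $g$ is one of $K$, $|K|$, $K^2$, then*

$$h^{-p}Eg\Big(\frac{x-X_1}{h}\Big)\to f(x)\int g(y)\,dy\quad\text{as }h\downarrow0.$$

PROOF. In each case $g$ is integrable and satisfies (K3). The difference of the two sides is $\int h^{-p}g((x-u)/h)\,(f(u)-f(x))\,du$. Split the integral at $\|u-x\|=\eta$. In the outer part $h^{-p}\le\eta^{-p}\|(x-u)/h\|^p$. Since $\int f=1$, the difference is at most

$$\sup_{\|u-x\|\le\eta}|f(u)-f(x)|\int|g|\;+\;\eta^{-p}\sup_{\|y\|>\eta/h}\|y\|^p|g(y)|\;+\;f(x)\int_{\|y\|>\eta/h}|g|$$

in absolute value. Let $h\to0$ and then $\eta\to0$. ∎

Since $E|Z_n|\le2E|Y_n|$ and $EZ_n^2\le EY_n^2$, the three choices of $g$ give

$$(2.2.1)\qquad \delta_n\to0,\qquad E|Z_n|\le C,\qquad EZ_n^2\le Ch_n^{-p}.$$

## 3. Strong consistency and asymptotic normality.

We begin with the main theorem. For $a_n=a/n$ with $\frac12<a\le1$ it is exactly Theorem 3.1 of [7].

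**THEOREM 3.1.** *Assume (K1)–(K3), (H), (G) and $\sum a_n^2h_n^{-p}<\infty$. Then, at each continuity point $x$ of $f$,*

$$f_n(x)\to f(x)\ \text{ a.s.}\qquad\text{and}\qquad E(f_n(x)-f(x))^2\to0.$$

PROOF. It is enough to show that $b_n\to0$, $EW_n^2\to0$ and $W_n\to0$ a.s. Each follows from Lemma 2.1.

*The bias.* Let $\varepsilon>0$. For large $n$ we have $|\delta_n|\le\varepsilon$, so (2.0.1) gives

$$|b_n|-\varepsilon\le(1-a_n)(|b_{n-1}|-\varepsilon).$$

Lemma 2.1 with $r_n=0$ shows that $\max(|b_n|-\varepsilon,0)\to0$. Hence $b_n\to0$.

*The square.* Put $v_n=EW_n^2$. As $Z_n$ is centered and independent of $W_{n-1}$,

$$(3.1.1)\qquad v_n=(1-a_n)^2v_{n-1}+a_n^2EZ_n^2\le(1-a_n)v_{n-1}+Ca_n^2h_n^{-p}.$$

By Lemma 2.1, $v_n\to0$ and $\sum a_nv_{n-1}<\infty$.

*The cube.* Put $t_n=a_n|Z_n|$ and $R_n=t_nW_{n-1}^2+t_n^2$. By independence and (2.2.1),

$$(3.1.2)\qquad E\sum R_n\le C\sum a_nv_{n-1}+C\sum a_n^2h_n^{-p}<\infty.$$

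Thus $\sum R_n<\infty$ a.s. Fix an outcome for which this series converges. Then $t_n\le1$ for large $n$. For $s\ge0$ and $0\le t\le1$ we have

$$(3.1.3)\qquad (s+t)^3\le s^3+3t(s+t)^2\le s^3+6(ts^2+t^2).$$

Take $s=(1-a_n)|W_{n-1}|$ and $t=t_n$. Since $|W_n|\le s+t$ by (2.0.1), we get

$$(3.1.4)\qquad |W_n|^3\le(1-a_n)|W_{n-1}|^3+6R_n\quad\text{for all large }n.$$

By Lemma 2.1, $W_n\to0$. ∎

REMARK. Independence was used only in (3.1.1) and (3.1.2). As $W_{n-1}$ is linear in $Z_1,\dots,Z_{n-1}$, these involve at most three observations at a time. The proof is therefore unchanged if we assume only that any three of the $X_n$ are independent. Kolmogorov's maximal inequality can fail under that assumption (Narayanan [11]), so the argument is not a disguised form of it.

We turn to the remaining results of [7]. From here on we use the conditions

$$\text{(A)}\quad a_n=\frac an\quad\text{with}\quad\frac12<a\le1,$$

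$$\text{(B)}\quad n^{1-2a}h_n^pT_n\to\beta\in(0,\infty),\quad\text{where}\quad T_n=\sum_{m=1}^nm^{2a-2}h_m^{-p},$$

and we write $\sigma^2=a^2\beta f(x)\int K^2(y)\,dy$.

**THEOREM 3.2.** *Under (A) and (B),*

$$(3.2.1)\qquad nh_n^p\operatorname{Var}(f_n(x))\to\sigma^2.$$

*If also $nh_n^p\to\infty$, then $(nh_n^p)^{1/2}W_n$ converges in law to $N(0,\sigma^2)$.*

PROOF. Put $\gamma_1=1$ and $\gamma_n=\prod_{j=2}^n(1-a/j)$. The increments of $\log(n^a\gamma_n)$ are $\log(1-a/n)-a\log(1-1/n)=O(n^{-2})$. Hence $n^a\gamma_n\to c$ for some $c\in(0,\infty)$. With $U_m=ca_mZ_m/\gamma_m$, the recursion (2.0.1) gives

$$(nh_n^p)^{1/2}W_n=\rho_nT_n^{-1/2}\sum_{m=1}^nU_m,\qquad\text{where}\quad\rho_n=(nh_n^pT_n)^{1/2}\gamma_n/c\to\beta^{1/2}.$$

By Lemma 2.2, $h_m^pEZ_m^2\to f(x)\int K^2$, and therefore

$$\frac{EU_m^2}{T_m-T_{m-1}}\to a^2f(x)\int K^2.$$

Also $T_n\uparrow\infty$, because $2a-2>-1$ and $\{h_m\}$ is bounded. By the Stolz–Cesàro lemma, $T_n^{-1}\sum_{m\le n}EU_m^2$ has the same limit. This proves (3.2.1), and it proves the second assertion when $\sigma=0$.

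Let $\sigma>0$. By (K2), $|U_m|\le u_m=Cm^{a-1}h_m^{-p}$, and

$$u_m^2/T_m=C^2(mh_m^p)^{-1}(m^{1-2a}h_m^pT_m)^{-1}\to0.$$

Since $T_n\uparrow\infty$, it follows that $\max_{m\le n}u_m^2/T_n\to0$. So the independent centered variables $T_n^{-1/2}U_m$, $m\le n$, are bounded by constants tending to $0$, and the sum of their variances has a positive limit. Lindeberg's central limit theorem gives the assertion. ∎

**THEOREM 3.3.** *Assume (A), (B) and $\int\|y\||K(y)|\,dy<\infty$. Let $f$ be bounded. For some $0<\lambda\le1$ suppose that $|f(x+y)-f(x)|\le L\|y\|^\lambda$ for all small $y$, and that*

$$(3.3.1)\qquad \sum_{m=1}^nm^{a-1}h_m^\lambda=O(n^ah_n^\lambda).$$

*Then*

$$E(f_n(x)-f(x))^2=O\big((nh_n^p)^{-1}+h_n^{2\lambda}\big).$$

*If also $nh_n^p\to\infty$ and $nh_n^{p+2\lambda}\to0$, then $(nh_n^p)^{1/2}(f_n(x)-f(x))$ converges in law to $N(0,\sigma^2)$.*

PROOF. As $f$ is bounded, the Lipschitz inequality holds for all $y$ once $L$ is enlarged. Using $\|y\|^\lambda\le1+\|y\|$, we obtain

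$$|\delta_m|\le\int|K(y)|\,|f(x-h_my)-f(x)|\,dy\le Ch_m^\lambda.$$

Hence, by (2.0.1) and (3.3.1),

$$|b_n|=\gamma_n\Big|(1-a)b_0+\sum_{m=1}^n\frac{a_m\delta_m}{\gamma_m}\Big|\le Cn^{-a}\sum_{m=1}^nm^{a-1}h_m^\lambda=O(h_n^\lambda),$$

where the term in $b_0$ is absorbed into the term $m=1$. Both assertions now follow from Theorem 3.2. ∎

These two theorems contain Theorems 3.2, 3.4 and 3.6 of [7]. They do not require $\{h_n\}$ to be eventually monotone. For asymptotic normality, the conditions $a\ge\frac23$ and $(nh_n^p)^{-1/2}\log n\to0$ of [7] are replaced by $nh_n^p\to\infty$.

## 4. Ratio of variances and optimal coefficient.

### 4.1. Ratio of variances.

We compare $f_n$ with the estimator $\hat f_n$ having the same kernel and bandwidths.

**THEOREM 4.1.** *Assume (A), (B) and $n^{-1}h_n^p\sum_{m=1}^nh_m^{-p}\to\alpha\in(0,\infty)$. At each continuity point $x$ with $f(x)>0$,*

$$\operatorname{Var}(f_n(x))/\operatorname{Var}(\hat f_n(x))\to a^2\beta/\alpha.$$

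PROOF. The third hypothesis is (B) for the coefficient $1$. Apply (3.2.1) with the coefficients $a$ and $1$, and divide. ∎

### 4.2. Choice of the coefficient.

**COROLLARY 4.2.** *Assume (A), and let $h_n=n^{-r/p}$ with $0<r<1$. At each continuity point $x$ with $f(x)>0$, the ratio of variances tends to*

$$Q(a)=\frac{a^2(1+r)}{2a+r-1}.$$

*If $r<\frac12$, the minimum of $Q$ on $(\frac12,1]$ is $Q(1-r)=1-r^2$. If $r\ge\frac12$, then $Q$ is strictly increasing on $(\frac12,1]$.*

PROOF. For $q>-1$ we have $n^{-q-1}\sum_{m\le n}m^q\to(q+1)^{-1}$. Thus Theorem 4.1 applies with $\beta=(2a+r-1)^{-1}$ and $\alpha=(1+r)^{-1}$. Finally,

$$Q'(a)=\frac{2a(1+r)(a+r-1)}{(2a+r-1)^2}$$

has the sign of $a-(1-r)$. ∎
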